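# Knowing the Mixture Is Not Enough: A Sharp Hardness Threshold for Combinatorial Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-then-Select chooses $m$ of $N$ training samples from $T$ domains. Given the optimal domain counts $n_c^*$, it loses at most $G=\sum_c\beta_cn_c^*+\delta m$ on a pairwise utility. Here $\beta_c$ and $\delta$ bound the operator norms of the centered within-domain and cross-domain interactions. We ask how much of this loss any efficient algorithm can avoid.

For fixed $T,\beta_c,\delta$ and $\epsilon>0$, we give a randomized polynomial-time algorithm that reads the interaction matrix and loses at most $(\kappa(\rho)+\epsilon)G$ in expectation. The function $\kappa$ is explicit, and $\rho$ is the selection fraction weighted by the norm bounds. When $\delta\le(T-1)\min_c\beta_c$, we prove that achieving $(\kappa(\rho)-\epsilon)G$ is NP-hard at every rational $\rho\in(0,1)$, even if the optimal mixture is supplied. This condition covers a single domain and the parameters measured for Mixture-then-Select. The threshold is $\frac12-\rho+e^{-\Omega(1/\rho^2)}$ for small $\rho$, and $0.1394\ldots$ at $\rho=\frac12$.

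## 1 Introduction

Suppose that every pairwise interaction in a data pool has been measured, and that the best domain mixture is known. How close to the best subset can an efficient algorithm get?

Zhang, Wang and Li (2026) show that ranking the samples inside each domain, a rule they call *Mixture-then-Select* (MtS), comes within an additive spectral gap $G$. They give two kinds of lower bound. Their tightness examples apply to two-stage rules and leave a factor of two. Their APX-hardness result applies to all efficient algorithms, but gives no constant in terms of $G$. Neither determines how far the guarantee can be improved.

The answer is a curve defined by a standard Gaussian $g$. For each $\rho\in(0,1)$ there are unique numbers $s<0<r$ with

$$\Pr[s<g<r]=\frac12,\qquad \frac1{r-s}\int_s^r\Pr[g>x]\,dx=\rho .$$

Set

$$\boxed{\;\kappa(\rho)=\frac12-\rho+\frac{|s|-\mathbb E(g-r)_+/\rho}{2(r-s)}\;}\tag{1}$$

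For pairwise utilities with a fixed number of domains and fixed norm bounds, we prove three results.

**(i) Lower bound.** If $\delta\le(T-1)\min_c\beta_c$, beating $\kappa(\rho)G$ by any constant factor is NP-hard at every rational $\rho$. The within-domain and cross-domain losses occur on the same instance. Without this condition, the lower bound weakens by at most $\delta m/(2(T-1))$.

**(ii) Algorithm.** A semidefinite rounding algorithm attains $(\kappa(\rho)+\epsilon)G$ in expectation. It needs the interaction matrix but no mixture predictor.

**(iii) Matching inequality.** The two bounds meet because of a Gaussian inequality (Lemma 3). It shows that unequal selection probabilities can be rounded within the loss bound for equal ones.

## 2 Related work

**Table 1.** Bounds on the utility gap. The last two rows use the assumptions of Theorems 1 and 2, with $\delta\le(T-1)\min_c\beta_c$ for hardness.

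| Work | Algorithms covered | Bound |
|---|---|---|
| Zhang et al. (2026) | MtS with the correct mixture | at most $G$ |
| Zhang et al. (2026) | two-stage rules | at least $G/2$, for each term separately |
| Zhang et al. (2026) | all polynomial-time | APX-hard |
| Theorem 1 | all polynomial-time | $(\kappa(\rho)-\epsilon)G$ is NP-hard |
| Theorem 2 | Algorithm 1 | at most $(\kappa(\rho)+\epsilon)G$ |

**Additive spectral guarantees.** Anderson et al. (2025) maximize a quadratic form of operator norm one over the cube to additive error $O(\epsilon N)$, in time exponential in its threshold rank. The independent-rounding estimate they use gives the constant $\frac12$ in our setting, and we use it for very small $\rho$. We assume nothing about rank.

**Gaussian rounding and cardinality constraints.** Clipped linear rounding is due to Feige and Langberg (2006); see also Charikar and Wirth (2004). Separating the linear part of a rounding function is Rietz's method, as used by Alon and Naor (2006). We control cardinalities by the conditioning technique of Barak et al. (2011) and Raghavendra and Tan (2012). Like Raghavendra and Tan, we preserve every marginal. Their ratio for Max Bisection is obtained by computer and has no matching hardness result. Our rounding functions depend on both the marginal and $\rho$, and attain the threshold.

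**Hardness.** Davie (1984) and Reeds (1991) studied the projection onto linear functions minus a multiple of the identity. Khot and O'Donnell (2009) connected this operator to clipped linear rounding and Unique Games hardness. Other Unique Games reductions give the approximation curve of Max-Cut (O'Donnell and Wu, 2008) and cardinality-dependent hardness for Boolean constraint problems (Austrin and Stanković, 2019).

Our reduction places a biased Davie–Reeds operator on the Label Cover subspace of Guruswami et al. (2012) and Briët et al. (2015). The decoding argument is theirs. The new steps are the soundness analysis under a global cardinality constraint, the coupling of domains, and Lemma 3. We use neither the Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) nor the recently announced Unique Games Theorem (OpenAI, 2026).

## 3 The threshold for combinatorial data selection

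We describe the model (Section 3.1), give the algorithm (Section 3.2), and state the guarantees (Section 3.3). All proofs are in Appendix A.

### 3.1 Pairwise utilities and the spectral gap

**The selection problem.** The pool is $[N]=C_1\sqcup\dots\sqcup C_T$, and

$$u(S)=\sum_{j\in S}v_j+\sum_{\{i,j\}\subseteq S}\varphi_{ij}.$$

All data are rational and scaled so that $0\le v_j\le v_{\max}=1$. For $0<m<N$, let $S^*$ maximize $u$ over sets of size $m$. Its *mixture* is the vector of counts $n_c^*=|S^*\cap C_c|$. The *gap* of a set $S$ of size $m$ is $u(S^*)-u(S)$.

**Decomposition of the interactions.** Write the symmetric, zero-diagonal matrix $(\varphi_{ij})$ as $B+Q$. The matrix $B$ replaces each off-diagonal entry by the mean off-diagonal entry of its domain block. Then $u(S)$ is a function of the mixture plus $f(\mathbf 1_S)$, where

$$f(x)=v^\top x+\tfrac12x^\top Qx .$$

We adopt the two spectral assumptions of Zhang et al.:

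- The diagonal block of $Q$ on $C_c$ has operator norm at most $\beta_c$.
- The matrix left after zeroing all diagonal blocks has operator norm at most $\delta$. For $T=1$ we take $\delta=0$.

Throughout, $T$ and the rationals $\beta_c,\delta\ge0$ are fixed, and $\lambda_c:=\beta_c+\delta>0$. Writing $\lambda(i)=\lambda_c$ for $i\in C_c$, we have

$$|x^\top Qx|\le\sum_i\lambda(i)x_i^2\qquad(x\in\mathbb R^N).\tag{2}$$

Define

$$G=\sum_c\lambda_cn_c^*,\qquad \Lambda=\sum_c\lambda_c|C_c|,\qquad \rho=G/\Lambda .$$

Thus $G$ is the structural gap in the MtS guarantee. The *selection fraction* $\rho$ equals $m/N$ if the $\beta_c$ are equal, or if $S^*$ takes the same fraction of every domain.

### 3.2 The ramp-rounding algorithm

Let $\sigma(\mu)=\sqrt{\mu(1-\mu)}$. A function $\psi:\mathbb R\to[0,1]$ has *mean* $\mu=\mathbb E\psi(g)$, *linear coefficient* $a=\mathbb E[g\psi(g)]$, and *loss*

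$$L(\psi)=\sigma(\mu)^2+\operatorname{Var}\psi(g)-2a^2=\mu-2\mu^2+\mathbb E\psi(g)^2-2a^2 .\tag{3}$$

The loss is nonnegative because $a^2\le\operatorname{Var}\psi(g)\le\sigma(\mu)^2$. For $0\le\theta<1$, put

$$L_\theta(\psi)=L(\psi)+\frac{2(a-\theta\sigma(\mu))^2}{1-\theta^2}.$$

A *ramp* is a function $\psi(x)=\operatorname{clip}(b+\tau x)$ with $\tau>0$, where clip truncates to $[0,1]$. Its *window* is the interval on which no truncation occurs. A ramp is *balanced* if its window has Gaussian measure $\frac12$.

Appendix A.1 shows that there is a unique balanced ramp $\psi_\rho$ of mean $\rho$, and that

$$L(\psi_\rho)=2\rho\,\kappa(\rho).\tag{4}$$

Denote its parameters by $b_\rho,\tau_\rho,a_\rho$, and set $\theta_\rho=a_\rho/\sigma(\rho)$.

> **Algorithm 1: Ramp rounding, with a constant parameter $k$.** For every feasible mixture $\mathbf n$ of size $m$:
>
> 1. Put $\rho=\sum_c\lambda_cn_c/\Lambda$ and $Z(x)=\sum_c(\sum_{i\in C_c}x_i-n_c)^2$.
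> 2. Among degree-$(2k+2)$ pseudo-expectations on $\{0,1\}^N$ with $\tilde{\mathbb E}Z\le1$, maximize $\tilde{\mathbb E}f$ to additive accuracy $1$. Write $\mu$ and $\Sigma$ for the current mean and covariance.
> 3. Draw $t$ uniformly from $\{0,\dots,k-1\}$. Repeat $t$ times: choose $i$ maximizing $\sum_j\Sigma_{ij}^2$, sample $x_i$ from its marginal, and condition on the result.
> 4. Draw jointly Gaussian standard variables $g_i$ such that $(\sigma(\mu_i)g_i)_i$ has covariance $\Sigma$. Let $\psi_i$ be the function that Lemma 3 gives for $(\rho,\mu_i)$.
> 5. Form one candidate by selecting each $i$ independently with probability $\psi_i(g_i)$. Form another using the probabilities $\mu_i$.
> 6. Add or remove the fewest samples needed to give each candidate mixture $\mathbf n$.
>
> Return the candidate of highest utility. For $m$ below a constant, use exhaustive search instead.

### 3.3 Hardness and approximation guarantees

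Put $\delta'=\delta/(T-1)$, with $\delta'=0$ if $T=1$, and let $\nu=(\delta'-\min_c\beta_c)_+$. Then $\nu=0$ exactly when $\delta\le(T-1)\min_c\beta_c$.

**Theorem 1 (Hardness with a Known Mixture).** *Fix a rational $\rho\in(0,1)$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm achieves gap at most*

$$(\kappa(\rho)-\epsilon)\,G-\nu m/2$$

*on all instances with selection fraction $\rho$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm does so in expectation. This holds even when $u$ is monotone, all $v_j=1$, the domains have equal size, $m=\rho N$, and the uniform mixture is the unique optimal mixture.*

The hard instances have no higher-order interactions. They also have an explicit predictor satisfying the mixture-identification assumption of Zhang et al. Better measurements therefore cannot remove the loss.

**Theorem 2 (Matching Spectral Guarantee).** *For every $\epsilon>0$, Algorithm 1 with suitable constants runs in polynomial time and returns a set $S$ of size $m$ with*

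$$\mathbb E\,u(S)\ge u(S^*)-(\kappa(\rho)+\epsilon)\,G .$$

Hence, when $\nu=0$ and $\mathrm{RP}\ne\mathrm{NP}$, the infimum of achievable constants at each rational selection fraction is exactly $\kappa(\rho)$.

The main difficulty in Theorem 2 is that the relaxation can assign different marginals to different samples. Rounding then shrinks their correlations by different factors, which creates the extra term in $L_\theta$. The next lemma absorbs this term.

**Lemma 3 (Supporting Line).** *Let $\rho\in(0,1)$. Then $\theta_\rho<1$, and for every $\mu\in[0,1]$ there is a function $\psi$ of mean $\mu$ with*

$$L_{\theta_\rho}(\psi)\le \ell_\rho(\mu):=L(\psi_\rho)+(1-4\rho+2b_\rho)(\mu-\rho).$$

*The function is a ramp if $0<\mu<1$, and is constant otherwise.*

Since $\ell_\rho$ is affine, the resulting bound depends only on the weighted average of the marginals.

## 4 Numerical instantiation and analysis

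**The curve.** Evaluating (1) gives the following values.

| $\rho$ | $\to0$ | 0.02 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 0.500 | 0.480 | 0.400 | 0.303 | 0.227 | 0.174 | 0.139 |

The remaining values follow from $\rho\kappa(\rho)=(1-\rho)\kappa(1-\rho)$.

**The measured parameters lie in the sharp regime.** Zhang et al. report $T=8$, $\beta_c\in[0.352,0.761]$ and $\delta=0.7289$, so $\nu=0$. Their main experiment selects $2\%$ of the pool. At $\rho=0.02$, the worst-case guarantee can be improved in polynomial time by a factor of about $2.08$, and no further unless $\mathrm{RP}=\mathrm{NP}$.

**A signed analogue of small-set expansion.** For $T=1$ and $\beta_1=1$, the reduction produces a zero-diagonal matrix with $\|Q\|_{\rm op}\le1$. It shows that distinguishing the following cases is NP-hard:

- Some set of size $\rho N$ has $\mathbf 1_S^\top Q\mathbf 1_S\ge(1-\rho)|S|$.
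- Every such set has $\mathbf 1_S^\top Q\mathbf 1_S\le(\rho+e^{-\Omega(1/\rho^2)}+\epsilon)|S|$.

The matrix has negative entries, so this does not prove the Small-Set Expansion Hypothesis.

**Scope.** These results concern worst-case additive gaps. The hard instances use large positive block means, which the MtS guarantee allows, so we claim no multiplicative hardness for $u$. Algorithm 1 establishes sharpness and is not intended for practical pool sizes.

## 5 Conclusion

For pairwise utilities with fixed parameters and $\delta\le(T-1)\min_c\beta_c$, the MtS gap can be reduced to $(\kappa(\rho)+\epsilon)G$, and reducing it to $(\kappa(\rho)-\epsilon)G$ is NP-hard. For larger $\delta$ our bounds differ by $\nu m/2$, and the exact threshold remains open.

## A Theory and proofs

### A.1 Notation and basic properties of ramps

Let $\gamma$ be the standard Gaussian density and $F(x)=\Pr[g>x]$. Let $r_0=0.67448\ldots$ satisfy $F(r_0)=\frac14$.

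Write the window of a ramp as $[s,r]=[\zeta-h,\zeta+h]$. Then $\tau=1/(2h)$, $b=-\tau s=\frac12-\tau\zeta$, and $\mu=\tau\int_s^rF$. Let $p$ be the Gaussian measure of the window. Let $M$ and $V$ be the mean and variance of $g$ conditioned on it. Integration by parts gives $a=\tau p$. Differentiating under the expectation gives

$$d\mu=p\,db+pM\,d\tau,\qquad da=M\,d\mu+pV\,d\tau,\tag{5}$$

$$dL=(1-4\mu+2b)\,d\mu+(2\tau-4a)\,da.\tag{6}$$

For (6) we used $d\,\mathbb E\psi^2=2b\,d\mu+2\tau\,da$.

**Translating a window.** The conditional density of $g-\zeta$ is proportional to $e^{-\zeta x-x^2/2}$ on $[-h,h]$. At fixed $h$ we therefore have

$$\partial_\zeta\mu=-a,\quad \partial_\zeta p=-pM,\quad \partial_\zeta M=1-V,\quad \partial_\zeta V=-\mathbb E[(g-M)^3\mid s<g<r].\tag{7}$$

The derivatives of $M$ in the two endpoints are $\gamma(s)(M-s)/p$ and $\gamma(r)(r-M)/p$. Both are positive, so $V<1$.

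Suppose $\zeta\ge0$, which is equivalent to $\mu\le\frac12$. Then $M\ge0$. Let $\pi$ be the conditional density of $g$, and put $D(x)=\pi(M+x)-\pi(M-x)$ for $x>0$. This is nonpositive below $x_0=M-s$ and nonnegative above it. Since $\int_0^\infty xD=0$, the third central moment equals $\int_0^\infty x(x^2-x_0^2)D\ge0$. At $\zeta=0$ the density is symmetric and decreasing in $|x|$, so $V\le h^2/3$ there. Hence

$$\text{for }\zeta\ge0:\qquad a\text{ and }V\text{ are nonincreasing in }\zeta,\qquad V\le h^2/3.\tag{8}$$

**Lemma 4 (Ramps of a Fixed Mean).** *For each $\mu\in(0,1)$ there is a unique balanced ramp of mean $\mu$. The ramps of mean $\mu$ are parametrized by $a$, which ranges over an interval. Their loss decreases for $a<a_\mu$ and increases for $a>a_\mu$.*

*Proof.* For each $\tau>0$, exactly one $b$ gives mean $\mu$. Along this curve, (5) gives $da/d\tau=pV>0$. Since $p=a/\tau$, we get $dp/d\tau=-p(1-V)/\tau<0$. As $\tau\to0$ we have $b\to\mu$ and $p\to1$. As $\tau\to\infty$ we have $p\to0$. So $p=\frac12$ exactly once. Finally, (6) gives $dL/da=2\tau(1-2p)$. ∎

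The balanced ramp depends smoothly on $\mu$, by the implicit function theorem. It has $\tau=2a$. It also has $0<b<1$, because a bounded window of measure $\frac12$ contains $0$ in its interior.

The reflection $\psi(x)\mapsto1-\psi(-x)$ sends $(\mu,b)$ to $(1-\mu,1-b)$. It preserves $a$, $p$, $L$ and $L_\theta$.

**The formula for $\kappa$.** Every ramp satisfies $\mathbb E\psi^2=b\mu+\tau a-\tau\mathbb E(g-r)_+$. Substituting this into (3) with $\tau=2a$ proves (4). Also, $0\le a\le\mathbb E[g_+\psi]\le(\mathbb E\psi^2/2)^{1/2}$, so

$$\kappa(\rho)\ge\tfrac12-\rho.\tag{9}$$

For a balanced ramp, $F(r)=\Pr[s<g<0]\le|s|/\sqrt{2\pi}$. Using $F(r+x)\le e^{-x^2/2}F(r)$ for $x\ge0$, we obtain

$$\int_r^\infty F\le\sqrt{\pi/2}\,F(r)\le|s|/2\le\int_s^0F .$$

Therefore $\mu\ge\tau\int_0^\infty F=\tau/\sqrt{2\pi}$, that is,

$$a_\mu\le\sqrt{\pi/2}\;\mu.\tag{10}$$

For $\rho\le\frac12$ this gives $r\ge h=\Omega(1/\rho)$, and hence $|s|\le F(r)/\gamma(r_0)=e^{-\Omega(1/\rho^2)}$. With (1) and (9), this proves the expansion of $\kappa$ for small $\rho$.

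### A.2 Two Gaussian estimates

**Lemma 5 (Monotone Ratio).** *The ratio $\theta_\mu=a_\mu/\sigma(\mu)$ is nondecreasing on $(0,\frac12]$. In particular, $\theta_\mu^2\le1/(4r_0^2)<11/20$.*

*Proof.* Put $e=\frac12-\mu$. Along balanced ramps, $\tau=2a$ and (5) give $da_\mu/d\mu=M/(1-V)\ge M$. Since $\sigma'/\sigma=e/\sigma^2$, it suffices to prove $M\ge ae/\sigma^2$.

Along balanced windows with $\zeta\ge0$, we have $ds/dr=\gamma(r)/\gamma(s)\in(0,1]$. Thus $h$ and $M$ increase with $r$, and $h\ge r_0$. At $r=1.8$, the inequalities $F(1.8)<0.036<\Pr[-0.1<g<0]$ give $s>-0.1$. At this point, therefore,

$$h<0.95,\qquad M=2(\gamma(s)-\gamma(r))>2(0.396-0.079)>0.63.$$

If $r\ge1.8$, then (10) and $e/(1-\mu)\le\frac12$ give $ae/\sigma^2\le\frac12\sqrt{\pi/2}<0.63<M$.

If $r<1.8$, then (7) and (8) give $M\ge(1-0.95^2/3)\zeta\ge0.69\,\zeta$. For any translate of the window, $a$ is the average of $\gamma$ over an interval of length at least $2r_0$. So $a\le1/(4r_0)<0.371$, and (7) gives $e\le0.371\,\zeta$. Using (10) when $\mu\le0.3$ and $a<0.371$ otherwise,

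$$a/\sigma^2\le\max\{1.254/0.7,\ 0.371/0.21\}<1.8 .$$

Hence $ae/\sigma^2\le0.67\,\zeta\le M$. Finally, $\theta_{1/2}=1/(2r_0)$. ∎

**Lemma 6 (Windows of Small Measure).** *If $\zeta\ge0$, $h\ge r_0$ and $p\le\frac12$, then $M^2\ge\frac32\ln\frac1{2p}$.*

*Proof.* Move both endpoints to the left while keeping $p$ fixed. This decreases $M$. When the window becomes centered, its half-length is at most $r_0$. We may therefore stop at a window with $h=r_0$ and $\zeta\ge0$, and it suffices to treat that case.

For such windows $V\le r_0^2/3<\frac14$. By (7),

$$\partial_\zeta\big(M^2+\tfrac32\ln(2p)\big)=M\big(2(1-V)-\tfrac32\big)\ge0 .$$

The differentiated expression vanishes at $\zeta=0$. ∎

### A.3 Proof of Lemma 3 (supporting line)

By reflection, assume $\rho\le\frac12$. Write $\theta=\theta_\rho$, $a_0=a_\rho$ and $\sigma_0=\sigma(\rho)$. Lemma 5 gives $1-\theta^2\ge9/20$.

Let $\zeta$ be the center of the window of $\psi_\rho$. By (7) and (8), $\frac12-\rho\ge a_0\zeta$. The slope of $\ell_\rho$ is therefore $4(\frac12-\rho)-4a_0\zeta\ge0$. So a solution for $\mu\le\frac12$ reflects to a solution for $1-\mu$. The case $\mu=0$ follows from the others: they imply $\ell_\rho(0)\ge0$ by continuity, and the zero function has $L_\theta=0$. Assume from now on that $0<\mu\le\frac12$.

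**The translated ramp.** Let $\chi_\mu$ be the translate of $\psi_\rho$ with mean $\mu$, and let $A=A(\mu)$ be its linear coefficient. Primes denote derivatives in $\mu$. By (5) and (7),

$$A'=M,\qquad A''=-\frac{1-V}{A},\qquad b'=\frac1p=\frac{2a_0}{A}.$$

Integrating (6) gives

$$L(\chi_\mu)=\ell_\rho(\mu)+2J-2(A-a_0)^2,\qquad J:=2\int_\rho^\mu(\mu-z)\Big(\frac{a_0}{A(z)}-1\Big)dz.\tag{11}$$

Thus $\chi_\mu$ satisfies the lemma whenever

$$J+\frac{(A-\theta\sigma)^2}{1-\theta^2}\le(A-a_0)^2.\tag{12}$$

**Step 1 (larger means).** Let $\mu\ge\rho$. Since $A$ is increasing, $J\le0$, and so $L(\chi_\mu)\le\ell_\rho(\mu)$.

Suppose also that $A\ge\theta\sigma$. We have $(\sigma^2-A^2)''=-2(M^2+V)\le0$, and the first derivative vanishes at $\frac12$. So $\sigma^2-A^2$ is nondecreasing on $(0,\frac12]$. Using $\theta\sigma\ge\theta\sigma_0=a_0$, we get

$$\theta^2(A^2-a_0^2)\le\theta^2\sigma^2-a_0^2\le(\theta\sigma-a_0)(A+a_0).$$

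It follows that $0\le A-\theta\sigma\le(1-\theta^2)(A-a_0)$, which proves (12).

**Step 2 (smaller means: the integral).** Let $\mu<\rho$ and put $\alpha=A/a_0\in(0,1)$. We show that

$$J\le\Big(\frac49\alpha+\frac23(1-\alpha)\Big)(a_0-A)^2.\tag{13}$$

In particular, $L(\chi_\mu)\le\ell_\rho(\mu)$ in this case too.

Write $J=2\iint_{\mu<z'<z<\rho}(a_0/A(z)-1)\,dz'\,dz$. Substitute $A(z)=a_0e^{-t^2/2}$, and likewise for $z'$. The new variables range over $(0,t_1)$, where $e^{-t_1^2/2}=\alpha$. Since $2p=e^{-t^2/2}$, Lemma 6 gives $M^2\ge\frac34t^2$. Hence $|dz/dt|\le\sqrt{4/3}\,a_0e^{-t^2/2}$, and

$$J\le\frac83a_0^2\iint_{0<t<t'<t_1}(1-e^{-t^2/2})e^{-t'^2/2}\,dt\,dt'=\frac83a_0^2\int_0^1\!\!\int_\alpha^1(1-y^{x^2})\,dy\,dx .$$

The equality uses $t=xt'$ and $y=e^{-t'^2/2}$.

For $k\in[0,1]$, the expansion of $1-y^k$ in powers of $1-y$ has nonnegative coefficients, and its first term is $k(1-y)$. Integrate it termwise and use $(1-\alpha)^{j+1}\le(1-\alpha)^3$ for $j\ge2$. Since $\int_0^1(1-y^k)\,dy=k/(1+k)$, this gives

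$$\int_\alpha^1(1-y^k)\,dy\le(1-\alpha)^2\Big(\alpha\frac k2+(1-\alpha)\frac k{1+k}\Big).$$

Setting $k=x^2$ and integrating over $x$ yields

$$J\le\frac43\Big(\frac\alpha3+(1-\alpha)\big(2-\frac\pi2\big)\Big)(a_0-A)^2.$$

Since $2-\frac\pi2<\frac12$, this proves (13).

**Step 3 (smaller means: the extra term).** Consider $D=A-a_0\sigma^2/\sigma_0^2$ on $(0,\frac12]$. By (8), $D''=2a_0/\sigma_0^2-(1-V)/A$ is nondecreasing. So $D'$ is convex, and $D'(\frac12)=0$. The set where $D'\le0$ is therefore an interval ending at $\frac12$. Thus $D$ first increases and then is nonincreasing. Since $D(0+)=D(\rho)=0$, we have $D\ge0$ on $(0,\rho]$. Equivalently, $\theta\sigma\le a_0\sqrt\alpha$.

Suppose now that $\mu<\rho$ and $A\le\theta\sigma$. Then

$$\frac{(\theta\sigma-A)^2}{1-\theta^2}\le\frac{20}9\cdot\frac{\alpha}{(1+\sqrt\alpha)^2}(a_0-A)^2\le\frac5{18}(1+\alpha)(a_0-A)^2,$$

because $\alpha/(1+\sqrt\alpha)^2\le\sqrt\alpha/4\le(1+\alpha)/8$. Adding (13) gives the coefficient $(17+\alpha)/18\le1$. This proves (12).

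**Step 4 (remaining cases).** Two cases remain: $\mu\ge\rho$ with $A<\theta\sigma$, and $\mu<\rho$ with $A>\theta\sigma$. By Lemma 5, $\theta\sigma\le a_\mu$ in the first case and $\theta\sigma\ge a_\mu$ in the second. In both, $\theta\sigma$ lies between $A$ and $a_\mu$.

Lemma 4 then supplies a ramp $\psi$ with mean $\mu$, linear coefficient $\theta\sigma$, and $L(\psi)\le L(\chi_\mu)$. For this ramp, Steps 1 and 2 give $L_\theta(\psi)=L(\psi)\le\ell_\rho(\mu)$. ∎

### A.4 Proof of Theorem 1 (hardness with a known mixture)

We use two published results.

**Smooth Label Cover** (Guruswami et al., 2012, in the form of Briët et al., 2015, Theorem 2.1). An instance consists of a regular graph $(U,E)$ and a map $\pi_{ew}:[q]\to[q']$ for each endpoint $w$ of each edge $e$. A labeling $U\to[q]$ satisfies an edge if its two labels have the same image under these maps.

For all $\xi,\xi'>0$ there are constants $q,q'$, and a constant $t$ depending only on $\xi$, with the following property. It is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\xi$ fraction of the edges (NO), even when:

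- For each $w$ and $i\ne j$, we have $\pi_{ew}(i)=\pi_{ew}(j)$ for at most a $\xi'$ fraction of the edges at $w$.
- Every fiber of every $\pi_{ew}$ has size at most $t$.
- Any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.

**Mean central limit theorem** (Esseen; see Goldstein, 2010). There is an absolute constant $C$ with the following property. If $Y_i$ are independent and centered, with total variance $\varsigma^2>0$, then every 1-Lipschitz function $\phi$ satisfies

$$\Big|\mathbb E\phi\Big(\sum_iY_i\Big)-\mathbb E\phi(\varsigma g)\Big|\le C\varsigma^{-2}\sum_i\mathbb E|Y_i|^3.$$

Call a family $(z_w)_{w\in U}$ of vectors in $\mathbb R^q$ *consistent* if, for every edge $e=ww'$ and every $j\in[q']$,

$$\sum_{i\in\pi_{ew}^{-1}(j)}z_w(i)=\sum_{i\in\pi_{ew'}^{-1}(j)}z_{w'}(i).$$

The next lemma is the decoding argument of Briët et al., included in the form we need.

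**Lemma 7 (Decoding).** *Let $0<\eta<1$, $\xi=\eta^8/64$ and $\xi'=\eta^8/(1024t^4)$. In a NO instance, every consistent family with $\mathbb E_w\|z_w\|_2^2\le1$ satisfies $\Pr_w[\|z_w\|_\infty>\eta]\le2\eta$.*

*Proof.* Suppose not. By Markov's inequality, the set

$$U_0=\{w:\|z_w\|_\infty>\eta,\ \|z_w\|_2^2\le1/\eta\}$$

has measure greater than $\eta$. For $w\in U_0$, put

$$I_w=\{i:|z_w(i)|\ge\eta/2\},\qquad I'_w=\{i:|z_w(i)|\ge\eta/(4t)\}.$$

Then $|I_w|\le4/\eta^3$ and $|I'_w|\le16t^2/\eta^3$.

The set $U_0$ spans at least $\eta^2|E|/2$ edges. Discard such an edge if one of its maps is not injective on the corresponding set $I'_w$. By smoothness and regularity, this removes at most $\xi'(16t^2/\eta^3)^2|E|=\eta^2|E|/4$ edges.

On a remaining edge $ww'$, choose $i$ with $|z_w(i)|>\eta$. Coordinates outside $I'_w$ contribute at most $\eta/4$ to any fiber sum. So the fiber of $i$ has sum exceeding $3\eta/4$ in absolute value. By consistency, so does the matching fiber at $w'$. That fiber contains at most one element of $I'_{w'}$, so it must contain an element of $I_{w'}$.

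Label each $w\in U_0$ independently and uniformly from $I_w$. Each remaining edge is satisfied with probability at least $\eta^6/16$. The expected satisfied fraction is at least $\eta^8/64=\xi$, a contradiction. ∎

**The operator.** Let $D$ be the denominator of $\rho$, and let $\Omega=[D]^q$. Write $\sigma=\sigma(\rho)$. Under the uniform measure, the variables

$$X_i(\omega)=\frac{\mathbf 1[\omega_i\le\rho D]-\rho}{\sigma}$$

are independent, with mean zero, variance one, and $\mathbb E|X_i|^3\le1/\sigma$.

Give $U\times\Omega$ the uniform probability measure. Let $P$ be the orthogonal projection onto the functions $(w,\omega)\mapsto\sum_iz_w(i)X_i(\omega)$ with $z$ consistent. Let $\Pi$ project onto the constants, and define

$$R=2P+\Pi-I .$$

Since $P\Pi=0$, we have $\|R\|_{\rm op}\le1$ and $R\mathbf 1=0$. The range of $P$ has a rational basis computable in polynomial time, so $R$ is a rational matrix computable in polynomial time.

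**Lemma 8 (One Domain).** *In a YES instance, some $y:U\times\Omega\to\{0,1\}$ of mean $\rho$ has $\langle y,Ry\rangle=\sigma^2$. In a NO instance with the parameters of Lemma 7, every $y:U\times\Omega\to[0,1]$ of mean $\rho$ has*

$$\langle y,Ry\rangle\le\sigma^2-2\rho\kappa(\rho)+\eta',\qquad \eta':=(4+4C/\sigma)\eta .$$

*Proof.* Given a satisfying labeling $w\mapsto i_w$, take $y(w,\omega)=\mathbf 1[\omega_{i_w}\le\rho D]$. Then $y-\rho$ lies in the range of $P$, which proves the first claim.

For the second, write $Y=Py$ and let $(z_w)$ be its coefficients. Then $\mathbb E_w\|z_w\|_2^2=\|Y\|^2\le1$. Put $b=b_\rho$ and

$$\Theta(x)=\max_{0\le y'\le1}(2xy'-y'^2).$$

We have $\Theta'=2\operatorname{clip}$, so $\Theta$ is 2-Lipschitz. Since $\langle y,Y\rangle=\|Y\|^2$,

$$\begin{aligned}\langle y,Ry\rangle&=\mathbb E\big[2y(b+2Y)-y^2\big]-2\|Y\|^2-2b\rho+\rho^2\\&\le\mathbb E_w\Big[\mathbb E_\omega\Theta(b+2Y(w,\omega))-2\|z_w\|_2^2\Big]-2b\rho+\rho^2.\end{aligned}\tag{14}$$

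This step uses only the global mean of $y$. It therefore also covers selections concentrated on a few vertices.

For $x\ge0$, let $H(x)=\mathbb E\Theta(b+xg)-x^2/2$. Integration by parts gives

$$H'(x)=x\big(2\Pr[0<b+xg<1]-1\big).$$

Since $0<b<1$, the probability decreases in $x$. It equals $\frac12$ at $x=\tau_\rho=2a_\rho$. Hence

$$\max H=H(\tau_\rho)=2b\rho+2a_\rho^2-\mathbb E\psi_\rho^2 .$$

If $\|z_w\|_\infty\le\eta$, the central limit theorem bounds the bracket in (14) by $H(2\|z_w\|_2)+4C\eta/\sigma$. For every $w$, the Lipschitz property bounds it by

$$\Theta(b)+4\|z_w\|_2-2\|z_w\|_2^2\le H(0)+2.$$

By Lemma 7, the second bound is needed on at most a $2\eta$ fraction of the vertices. Therefore

$$\langle y,Ry\rangle\le2a_\rho^2-\operatorname{Var}\psi_\rho+\eta'=\sigma^2-L(\psi_\rho)+\eta'.$$

Equation (4) finishes the proof. ∎

**Removing the diagonal.** Make $K\ge2$ copies of each point. Let $\Pi_K$ be the averaging projection on $\mathbb R^K$, and let $R_0$ be the diagonal part of $R$. Set

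$$\tilde R=R\otimes\Pi_K-\frac1{K-1}R_0\otimes(I-\Pi_K).$$

The diagonals of the two terms cancel, and the terms act on orthogonal subspaces. So $\tilde R$ has zero diagonal, zero row sums, and norm at most one.

**Coupling the domains.** Each domain is a copy of $U\times\Omega\times[K]$, and $m=\rho N$. Let $W$ be the $T\times T$ matrix with diagonal entries $\beta_c$ and off-diagonal entries $\delta'$. Define

$$Q=W\otimes\tilde R.$$

Its diagonal blocks have norm at most $\beta_c$. Its cross-domain part has norm at most $(T-1)\delta'=\delta$. All its block means vanish.

Put $\lambda=\max_c\lambda_c$ and $v_j=1$. Give $B$ the off-diagonal entries $\lambda$ within domains and $\lambda(1+3m)$ across domains. Since $|Q_{ij}|\le\lambda$, all entries of $B+Q$ are nonnegative, so $u$ is monotone.

A nonuniform mixture has at least one fewer cross-domain pair than the uniform mixture. It therefore loses at least $3\lambda m$ in the contribution of $B$. The contribution of $Q$ is at most $\lambda m/2$ in absolute value. So the uniform mixture is optimal by a margin of at least $2\lambda m$, and $G=\rho\Lambda$. The predictor that ignores $Q$ has error below half this margin, as mixture identification requires.

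**The gap.** It remains to compare $\frac12x^\top Qx$ over sets with the uniform mixture. In a YES instance, use the function from Lemma 8 on every copy in every domain. This gives the value $\Lambda\sigma^2/2$.

In a NO instance, average $x$ over the $K$ copies in domain $c$. This gives a $[0,1]$-valued function $y_c$ of mean $\rho$. Let $\bar y$ be the average of the $y_c$, and write $R[y]=\langle y,Ry\rangle$. Then

$$\sum_{c,c'}W_{cc'}\langle y_c,Ry_{c'}\rangle=\sum_c(\beta_c-\delta'+\nu)R[y_c]+\Big(\delta'-\frac\nu T\Big)T^2R[\bar y]-\nu\sum_cR[y_c-\bar y].$$

The coefficients of the $R[y_c]$ and of $R[\bar y]$ are nonnegative and sum to $\sum_c\lambda_c$. Lemma 8 applies to each of these functions. The final term is at most $\nu\sum_c\|y_c-\bar y\|^2\le\nu T\rho$. Multiplying by $N/(2T)$ and adding the diagonal correction gives

$$\tfrac12x^\top Qx\le\frac{\Lambda\sigma^2}2-\kappa(\rho)G+\frac{\nu m}2+\frac{\Lambda\eta'}2+\frac{\lambda m}{2(K-1)} .$$

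Choose the constants $\eta$ and $K$ so that the last two terms total at most $\epsilon G/2$. The reduction then runs in polynomial time.

Consider an algorithm with the gap stated in Theorem 1. That gap must be nonnegative. On a YES instance, the algorithm returns a set whose value exceeds the NO bound by at least $\epsilon G/2$, so it decides Smooth Label Cover. If the guarantee holds only in expectation, Markov's inequality shows that the output exceeds the NO bound by $\epsilon G/4$ with constant probability. Repetition then gives an RP algorithm. ∎

### A.5 Proof of Theorem 2 (matching spectral guarantee)

**Lemma 9 (Rounding).** *Fix a pseudo-expectation with mean $\mu$ and covariance $\Sigma$. Draw the $g_i$ as in Algorithm 1, and let $\psi_i:\mathbb R\to[0,1]$ have mean $\mu_i$. Given the $g_i$, let the $x_i$ be independent Bernoulli variables with means $\psi_i(g_i)$. Then for every $0\le\theta<1$,*

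$$\tilde{\mathbb E}f-\mathbb Ef(x)\le\frac12\sum_i\lambda(i)L_\theta(\psi_i),\qquad |\operatorname{Cov}(x_i,x_j)|\le|\Sigma_{ij}|.$$

*Proof.* Write $\sigma_i=\sigma(\mu_i)$, $w_i=\sigma_ig_i$ and $z_i=a_ig_i$. Decompose $\psi_i(g_i)=\mu_i+z_i+e_i$. Each $e_i$ is centered. It is uncorrelated with every $g_j$, because $\mathbb E[g_j\mid g_i]$ is a multiple of $g_i$. The means are preserved and $Q$ has zero diagonal, so

$$2\big(\tilde{\mathbb E}f-\mathbb Ef(x)\big)=\mathbb E\big[w^\top Qw-z^\top Qz-e^\top Qe\big].$$

Now use the identity

$$(1-\theta^2)(w^\top Qw-z^\top Qz)=(w-\theta z)^\top Q(w-\theta z)-(z-\theta w)^\top Q(z-\theta w),$$

and apply (2) to all three quadratic forms. The resulting coefficient of $\lambda(i)$ is

$$\frac{(\sigma_i-\theta a_i)^2+(a_i-\theta\sigma_i)^2}{1-\theta^2}+\operatorname{Var}\psi_i-a_i^2=L_\theta(\psi_i).$$

For $i\ne j$, the Hermite expansion and Cauchy–Schwarz give

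$$|\operatorname{Cov}(x_i,x_j)|\le|\mathbb Eg_ig_j|\sqrt{\operatorname{Var}\psi_i\operatorname{Var}\psi_j}\le|\Sigma_{ij}|.$$

For $i=j$, both sides of the claimed bound equal $\sigma_i^2$. ∎

We now analyze the iteration with $\mathbf n=\mathbf n^*$. Implied constants depend only on $T,\beta_c,\delta$.

**Conditioning.** The point mass at $\mathbf 1_{S^*}$ is feasible in Step 2, and conditioning preserves pseudo-expectations on average. Also, $Z(\mu)\le\tilde{\mathbb E}Z$. After Step 3 we therefore have

$$\mathbb E\,\tilde{\mathbb E}f\ge f(\mathbf 1_{S^*})-1,\qquad \mathbb EZ(\mu)\le1 .$$

If $\Sigma\ne0$, conditioning on the chosen variable reduces $\operatorname{tr}\Sigma$ in expectation by

$$\sum_j\Sigma_{ij}^2/\Sigma_{ii}\ge4\|\Sigma\|_F^2/N.$$

The trace starts at no more than $N/4$ and stays nonnegative. Averaging over the $k$ stopping times gives $\mathbb E\|\Sigma\|_F^2\le N^2/(16k)$.

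**Repairing the mixture.** Step 6 changes $\Delta\le\sqrt{TZ(x)}$ coordinates and produces a vector $x'$ with $m$ ones. Hence

$$|f(x)-f(x')|\le\Delta+\tfrac12\|Q\|_{\rm op}\|x-x'\|_2\|x+x'\|_2=O(\Delta+\sqrt{m\Delta}).\tag{15}$$

Since $x'$ has the same mixture as $S^*$, its gap equals $f(\mathbf 1_{S^*})-f(x')$.

**The first candidate.** By Lemmas 3 and 9, the rounding loss is at most

$$\frac12\sum_i\lambda(i)\ell_\rho(\mu_i)=\kappa(\rho)G+\frac{1-4\rho+2b_\rho}2\sum_c\lambda_c\Big(\sum_{i\in C_c}\mu_i-n_c^*\Big).$$

The last term has expectation $O(1)$, because $|1-4\rho+2b_\rho|\le3$ and $\mathbb EZ(\mu)\le1$. The covariance bound in Lemma 9 gives

$$\mathbb EZ(x)\le1+N\,\mathbb E\|\Sigma\|_F\le1+N^2/\sqrt k .$$

By (15) and Jensen's inequality, the expected gap after repair is at most

$$\kappa(\rho)G+O(Nk^{-1/8}+\sqrt N).\tag{16}$$

**The second candidate.** Apply Lemma 9 with constant functions and $\theta=0$. Then $L_0(\psi_i)=\sigma_i^2\le\mu_i$, so the expected rounding loss is at most $G/2+O(1)$. Independence gives $\mathbb EZ(x)=O(m)$. By (15), the expected gap after repair is at most

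$$G/2+O(m^{3/4}).\tag{17}$$

**Choosing the constants.** We have $G=\Theta(m)$ and $\Lambda=\Theta(N)$. If $\rho\le\epsilon/2$, then (9) and (17) prove the theorem for all sufficiently large $m$. If $\rho>\epsilon/2$, then $N=O(G/\epsilon)$. In that case (16) proves it for a sufficiently large constant $k$ and all sufficiently large $m$. Exhaustive search handles the remaining constant values of $m$.

**Running time.** There are at most $(m+1)^T$ mixtures, and each relaxation has size $N^{O(k)}$. Its feasible region is bounded. It also contains an explicit ball, around a mixture of a feasible point mass with a small multiple of the uniform distribution. The ellipsoid method therefore performs Step 2 in polynomial time.

The ramps in Appendix A.3 are determined by monotone scalar equations and can be found by bisection. An expected error of $\epsilon'$ in each selection probability changes the law of $x$ by at most $N\epsilon'$ in total variation. Since $|f|=O(N)$ on the cube, inverse-polynomial precision suffices for the ramps and the Gaussian samples. ∎
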